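# Slow Convergence of the Alternating Direction Augmented Lagrangian Method for Sums of Squares of Nearly Constant Trigonometric Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of iterations that the alternating direction augmented Lagrangian (ADAL) method needs to represent a univariate trigonometric polynomial of degree $N$ as a sum of squares. We use the Dirichlet kernel formulation and a constant penalty parameter. Komeiji, Kim and Yamashita showed that two iterations suffice once a large enough constant is added to the polynomial. We prove that no constant independent of $N$ makes the method fast on all bounded polynomials. There is an absolute constant $C$ such that, for all $\gamma>1$, all $N\ge 4e^{2C\gamma}$ and every initial point, some polynomial with values in $[\gamma-1,\gamma+1]$ requires more than $e^{-C\gamma}\sqrt N$ iterations for an exact solution. For averaged iterates, with zero initial dual slack and the best primal initial point, we show that the worst-case constant in the $O(1/k)$ bound on the $L^2$ residual has order $e^{-\Theta(\gamma)}\sqrt N$ in the same range. Warm starts along any sequence of shifts prescribed in advance still need $N^{\Omega(1/\gamma)}$ iterations in the worst case. Finally, on $\gamma+\cos Nt$ with fixed $\gamma$ and the standard initial point, the iteration count is bounded for $\gamma>5/4$ and equals $\pi\sqrt{N/2}+O(1)$ for $9/8<\gamma<5/4$.

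**Key words.** Sums of squares of univariate trigonometric polynomials, Semidefinite programs, Alternating direction augmented Lagrangian methods, Finite termination, Lower bounds.

**AMS Classification.** 90C22, 90C25, 90C60, 42A05.

## 1 Introduction

We consider the computation of a sum of squares (SOS) representation of a positive trigonometric polynomial by the alternating direction augmented Lagrangian (ADAL) method [14]. Such a representation is a feasible point of a semidefinite program (SDP). In filter design, where these SDPs are common [7], the degree $N$ can be large. It is therefore important to know how the number of iterations depends on $N$.

Komeiji, Kim and Yamashita [9] gave conditions under which the ADAL method reaches an exact solution in a few iterations. For trigonometric polynomials, they proved that adding a large enough constant forces convergence in two iterations, and they identified the size of the strictly feasible region with the minimum of the polynomial. Their experiments suggest that the method is slow only when this minimum is close to zero. For that case they proposed to add a constant, and then to reduce it gradually with warm starts.

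The ADAL method is a form of Douglas–Rachford splitting [10]. Finite termination under Slater's condition for polyhedral sets was proved by Spingarn [13] and by Bauschke, Dao, Noll and Phan [4]; see also [12]. Lower bounds for splitting methods were obtained in [5, 6] from specially constructed convex problems, and slow regions in conic programming are studied in [8]. In the SOS problem, the constraint matrices are determined by $N$, and only the right-hand side can be chosen. We know of no earlier lower bound that grows with the degree for this problem. The Toeplitz matrix that governs the two-iteration condition also appears in the spectral relaxation of Bach and Rudi [2], who bound its error when the matrix is large compared with the degree.

The purpose of this paper is to determine how much an added constant can accelerate the method. Let $\mathcal B_N$ be the set of real trigonometric polynomials $q$ of degree at most $N$ with mean zero and $|q|\le1$. We consider $p=\gamma+q$ with $\gamma>1$ and $q\in\mathcal B_N$, in the Dirichlet kernel formulation of [9, 11] with a constant penalty parameter. For large $\gamma$, these polynomials are nearly constant and their strictly feasible regions are large.

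First, we prove lower bounds. If $N\ge4e^{2C\gamma}$, then for every initial point some $q\in\mathcal B_N$ requires more than $e^{-C\gamma}\sqrt N$ iterations for an exact solution (Theorem 3.3). Thus a shift of order at least $\log N$ is necessary even to guarantee termination in $N^{1/4}$ iterations. We also prove a lower bound $N^{\Omega(1/\gamma)}$ for the warm-start scheme proposed in [9], when the shifts are prescribed in advance (Theorem 3.4).

Second, we show that both the factor $\sqrt N$ and the exponential dependence on $\gamma$ are correct for the $L^2$ residual of the averaged iterates (Corollary 4.2). We do not prove a matching upper bound for exact termination on all of $\mathcal B_N$. We do determine the exact termination time, up to $O(1)$, for an explicit family on which it has order $\sqrt N$ (Theorem 5.1).

The lower bound has two ingredients. The first two iterations depend on $q$ in a Lipschitz manner. We show that this forces them, for some $q$, to put too much weight near the two ends of the diagonal of the matrix variable. The method can remove this weight only by averaging along diagonals of length about $N$, which takes about $\sqrt N$ iterations.

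Section 2 describes the method and its Toeplitz form. The lower bounds are proved in Section 3, and the upper bound in Section 4. Section 5 analyzes $\gamma+\cos Nt$, and Section 6 contains concluding remarks.

## 2 Preliminaries

### 2.1 The SOS feasibility problem and the ADAL method

Let $N\ge2$ and $n=N+1$. Matrices are indexed by $0,\dots,N$. We write $Z=Z^+-Z^-$ for the decomposition of a Hermitian matrix into its positive and negative parts, and $\langle X,Y\rangle=\operatorname{tr}XY$. Integrals and $L^s$ norms of periodic functions refer to the measure $dt/2\pi$.

Let $K_n(t)=\sin(nt/2)/(n\sin(t/2))$ and $v(t)=(K_n(t-2\pi r/n))_{r=0}^N$. Let $t_1,\dots,t_{2N+1}$ be equally spaced in a period. The SOS feasibility problem for $p$ is to find a real symmetric $X\succeq O$ with $\mathcal A(X)=b$, where $\mathcal A(X)_i=v(t_i)^TXv(t_i)$ and $b_i=p(t_i)$. Starting from $X_0,S_0\succeq O$, with a constant $\mu>0$, the ADAL method computes

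$$
\begin{aligned}
y^{k+1}&=-(\mathcal A\mathcal A^*)^{-1}\{\mu(\mathcal A(X_k)-b)+\mathcal A(S_k)\},\qquad W_{k+1}=-\mathcal A^*(y^{k+1})-\mu X_k,\\
S_{k+1}&=W_{k+1}^+,\qquad X_{k+1}=W_{k+1}^-/\mu .
\end{aligned}\tag{1}
$$

The SDP in [9] has an additional scalar block. It is decoupled from (1), and we omit it.

Let $\tau$ be the first $k\ge1$ at which $(X_k,y^k,S_k)$ satisfies the KKT conditions, with $\tau=\infty$ if there is none. Complementarity holds at every iteration, so these conditions say that $\mathcal A(X_k)=b$ and $X_k=X_{k-1}$. As in [9], we put $\mathrm{p\_inf}(X)=\|\mathcal A(X)-b\|_2/(1+\|b\|_2)$.

### 2.2 The Toeplitz form

Let $\psi(z)=(1,z,\dots,z^N)^T$, and let $\mathbb H$ be the space of Hermitian matrices with $X_{N-j,N-l}=\overline{X_{jl}}$. Define

$$\sigma X(t)=\psi(e^{\mathrm it})^*X\psi(e^{\mathrm it})=\sum_{j,l}X_{jl}e^{\mathrm i(l-j)t}.$$

Then $\int\sigma X=\operatorname{tr}X$. We call $X$ a *Gram matrix* of $f$ if $\sigma X=f$.

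By the Fejér–Riesz theorem [7], a nonnegative trigonometric polynomial of degree $d$ equals $|g(e^{\mathrm it})|^2$ for a polynomial $g$ of degree $d$. For $d\le N$ it therefore has a positive semidefinite Gram matrix $G$. Averaging $G$ with $(\overline{G_{N-j,N-l}})$ gives one in $\mathbb H$, without increasing the Frobenius norm.

Let $P$ be the orthogonal projection of $\mathbb H$ onto the Toeplitz matrices, and let $P^\perp=\mathrm{Id}-P$. The unique Toeplitz Gram matrix of $f$ is

$$T(f)_{jl}=\frac{\hat f(l-j)}{n-|l-j|}.$$

We have $PX=T(\sigma X)$ and

$$\|T(f)\|_F^2=\sum_{|d|\le N}\frac{|\hat f(d)|^2}{n-|d|}\ \ge\ \frac{\|f\|_2^2}{n}.\tag{2}$$

The matrix $F_{rj}=n^{-1/2}e^{-2\pi \mathrm ir(j-N/2)/n}$ is unitary, and $v(t)=n^{-1/2}e^{-\mathrm iNt/2}F\psi(e^{\mathrm it})$. Since $\overline{F_{rj}}=F_{r,N-j}$, the map $X\mapsto F^*XF/n$ takes the real symmetric matrices onto $\mathbb H$. It is a multiple of an isometry, it preserves positive and negative parts, and it turns $\mathcal A(X)=b$ into $\sigma X=p$.

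From now on, $X_k$, $S_k$ and $Z_k$ denote the images of $X_k$, $S_k/\mu$ and $-W_k/\mu$ under this map. Then (1) becomes

$$Z_{k+1}=T(p)+P^\perp X_k-PS_k,\qquad X_{k+1}=Z_{k+1}^+,\qquad S_{k+1}=Z_{k+1}^-.\tag{3}$$

The condition $W_k\preceq O$, which is part of the fast convergence conditions in [9, Theorem 3.1], reads $S_k=O$. Since the sampling points integrate trigonometric polynomials of degree $2N$ exactly,

$$\mathrm{p\_inf}(X)\ge\frac{\|\sigma X-p\|_2}{1+\|p\|_2}.\tag{4}$$

### 2.3 Basic properties

The following lemmas specialize standard properties of the method to (3).

**Lemma 2.1.** *For $k\ge1$,*

$$\sigma X_k=p+\sigma S_k-\sigma S_{k-1},\qquad X_{k+1}=X_k+S_{k+1}-2PS_k+PS_{k-1}.\tag{5}$$

*If $\Delta$ denotes the difference between two runs, possibly for different polynomials, then*

$$\|\Delta X_k\|_F^2+\|\Delta S_k\|_F^2\le\|\Delta Z_k\|_F^2,\qquad \|\Delta Z_{k+1}\|_F\le\|\Delta Z_k\|_F+\|T(\Delta p)\|_F.\tag{6}$$

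*Proof.* Applying $P$ to (3) gives $PX_k=T(p)+PS_k-PS_{k-1}$, which is the first identity. Substituting it into (3) gives the second.

For two runs, $\langle X_k-X_k',S_k-S_k'\rangle=-\langle X_k,S_k'\rangle-\langle X_k',S_k\rangle\le0$. This proves the first inequality. The second follows because $P^\perp\Delta X_k$ and $P\Delta S_k$ are orthogonal. □

**Lemma 2.2.** *Assume that $\min p>0$.*

(i) *If $\tau\le k$, then $X_k=X_\tau$ and $S_k=O$.*

(ii) *If $S_k=S_{k+1}=O$, then $\tau\le k+2$.*

(iii) *If $S_k\ne O$, then $\tau\ge k+\sigma S_k(t)/p(t)$ for every $t$.*

*Proof.* (i) The matrix $S_\tau=X_{\tau-1}-Z_\tau$ is Toeplitz by (3). Hence $\langle S_\tau,X\rangle=\langle S_\tau,X_\tau\rangle=0$ for every Gram matrix $X$ of $p$. Adding $(\min p)I/n$ to a positive semidefinite Gram matrix of $p-\min p$ gives a positive definite one of $p$. Thus $S_\tau=O$, and $Z_{\tau+1}=X_\tau$.

(ii) By (5), $\sigma X_{k+1}=p$, so $Z_{k+2}=X_{k+1}$.

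(iii) By (5), $\sigma S_j\ge\sigma S_{j-1}-p$. Sum this over $k<j\le\tau$ and use (i). □

Let $X_k^{\rm av}=(X_1+\dots+X_k)/k$. By (5),

$$k(\sigma X_k^{\rm av}-p)=\sigma S_k-\sigma S_0.\tag{7}$$

**Lemma 2.3.** *Let $S_0=O$, let $X^\star\succeq O$ be a Gram matrix of $p$, and put $R=\|P^\perp(X_0-X^\star)\|_F$. Then, for $k\ge1$,*

$$\operatorname{tr}S_k\le\|\sigma S_k\|_2=k\|\sigma X_k^{\rm av}-p\|_2\le\sqrt n\,R.$$

*If $X_0$ is a multiple of $I$ and $p=\gamma+q$ with $\gamma>1$ and $q\in\mathcal B_N$, then $X^\star$ can be chosen with $R\le1$.*

*Proof.* The pair $(X^\star,O)$ is a fixed point of (3), and $\|Z_1-X^\star\|_F=R$. By (6),

$$\|PS_k\|_F=\|P(Z_{k+1}-X^\star)\|_F\le R.$$

Now use (2) and (7). For the last claim, take $X^\star=G+(\gamma-1)I/n$, where $G\succeq O$ is a Gram matrix of $1+q$. Then $R\le\|G\|_F\le\operatorname{tr}G=1$. □

## 3 Slow convergence

Let $\mathcal P_w$ be the Poisson kernel at a point $w$ of the open unit disc. It has mean one and satisfies $0\le\mathcal P_w\le4/(1-|w|^2)$. If $X\succeq O$, then $\psi(z)^*X\psi(z)$ is a sum of squared moduli of polynomials, hence subharmonic. Therefore

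$$\psi(w)^*X\psi(w)\le\int\mathcal P_w\,\sigma X.\tag{8}$$

In particular, the left-hand side is at most $\gamma+1$ for every solution of the problem for $\gamma+q$. We will show that the iterates exceed this value for a long time.

### 3.1 Matrices with Lipschitz dependence on the polynomial

The next proposition makes no reference to the ADAL method.

**Proposition 3.1.** *Let $\Lambda\ge1$ and $L=(100\Lambda)^4$, and let $J\ge1$ be an integer with $N\ge200L^{2J}$. Suppose that $Q,Y:\mathcal B_N\to\mathbb H$ satisfy, for all $q,q'\in\mathcal B_N$,*

(a) $\|\sigma Q(q)-\sigma Q(q')-(q-q')\|_\infty\le1/25$,

(b) $-Y(q)\preceq Q(q)\preceq Y(q)$,

(c) $\max\{\|Q(q)-Q(q')\|_F,\ \|Y(q)-Y(q')\|_F\}\le\Lambda\|T(q-q')\|_F$.

*Then there are $q\in\mathcal B_N$ and $w$ with $1-|w|^2=L^{-J}$ such that $\psi(w)^*Y(q)\psi(w)\ge J/10$.*

We construct $q$ from a Blaschke product whose zeros are fixed one at a time. For a bounded analytic function $h(z)=\sum_s\hat h(s)z^s$ on the disc, define

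$$
\|h\|_{\mathbb D}^2=\sum_{s\ge0}\frac{|\hat h(s)|^2}{s+1}=\frac1\pi\iint_{|z|<1}|h|^2,\qquad
q_h(t)=\operatorname{Re}\Big[e^{-\mathrm iNt}\sum_{s=0}^{N-1}\Big(1-\frac sN\Big)\hat h(s)e^{\mathrm ist}\Big].
$$

The inner sum is a Fejér mean. Hence $q_h\in\mathcal B_N$ whenever $|h|\le1$, and we then write $Q(h)$ and $Y(h)$ for $Q(q_h)$ and $Y(q_h)$. By (2),

$$\|T(q_h)\|_F\le\|h\|_{\mathbb D}.\tag{9}$$

Put $\rho_j=L^{-j}$ and $r_j=\sqrt{1-\rho_j}$. For $0<|a|<1$, let

$$\phi_a(z)=\frac{|a|}{a}\,\frac{a-z}{1-\bar az}.$$

A *state of level $j$*, where $0\le j\le J$, consists of a number $\zeta_j$ of modulus one and points $a_1,\dots,a_j$ with $|a_i|=r_i$. It determines

$$w_j=r_j\zeta_j,\qquad h=\prod_{i=1}^j\phi_{a_i}\prod_{i=j+1}^J\phi_{r_i\zeta_j}.$$

Let $j<J$, $\rho=\rho_{j+1}$ and $|w|=r_{j+1}$. The state has two *successors at $w$*. These are the states of level $j+1$ with the same $a_1,\dots,a_j$, with $w_{j+1}=w$, and with $a_{j+1}=w$ or $a_{j+1}=we^{\mathrm i\rho}$. Denote their products by $h'$ and $h''$, respectively, and put

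$$\lambda(z)=\log\frac{3|1-\bar w_jz|}{\rho}.$$

The function $\lambda$ is harmonic in the disc, and $\lambda(w_j)=\log(3L)$.

**Lemma 3.2.** *Both $\|h'-h\|_{\mathbb D}$ and $\|h''-h\|_{\mathbb D}$ are at most $2\rho\lambda(w)$. Moreover, $h'(w)=0$ and $|h''(w)|\ge2/3$.*

*Proof.* See Appendix A. □

*Proof of Proposition 3.1.* For $x\in\mathbb C^n$, let $\tilde x=(\bar x_N,\dots,\bar x_0)^T$. Every $X\in\mathbb H$ satisfies $\tilde x^*X\tilde x=x^*Xx$. Applying the Cauchy–Schwarz inequality to the positive semidefinite matrices $(Y\pm Q)/2$, we obtain

$$|\tilde x^*Q(q)x|\le x^*Y(q)x.\tag{10}$$

We show by induction that some state of level $j$ satisfies

$$\psi(w_j)^*Y(h)\psi(w_j)\ge j/10.\tag{11}$$

For $j=0$, this follows from (b). Assume (11) for some $j<J$, and put $u=\psi(w_j)$ and $\varepsilon=6\Lambda/\sqrt L$. Since $\log(3L)\le20+4\log\Lambda\le20\Lambda$, we have $2\varepsilon\log(3L)\le1/40$.

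*Choice of the next point.* The function

$$\Phi(z)=2\operatorname{Re}\big(u^*Y(h)\psi(z)\big)-u^*Y(h)u-2\varepsilon\lambda(z)$$

is harmonic in the disc. By the maximum principle, there is $w$ with $|w|=r_{j+1}$ and

$$\Phi(w)\ge\Phi(w_j)\ge\frac j{10}-\frac1{40}.\tag{12}$$

Put $u'=\psi(w)$, $x=u'-u$ and $\lambda=\lambda(w)$. Since $\|u\|^2\le1/(L\rho)$ and $\|u'\|^2\le1/\rho$,

$$\big(2\|u\|\|u'\|+\|u\|^2\big)\cdot2\Lambda\rho\lambda\le\varepsilon\lambda.\tag{13}$$

*Choice of the successor.* Let $h',h''$ belong to the successors at $w$, and put $g=h'-h''$ and $D=Q(h')-Q(h'')$. By (c), (9) and Lemma 3.2, $\|D\|_F\le4\Lambda\rho\lambda$. We have

$$\widetilde{u'}^{\,*}Du'=\sum_{j',l}D_{j'l}\,w^{N-j'+l}=\sum_{|d|\le N}\widehat{\sigma D}(d)\,w^{N+d}.$$

By (a) and the maximum modulus principle, replacing $\sigma D$ with $q_g$ changes this sum by at most $1/25$. Since $|\hat g(s)|\le2$ and $1-|w|\ge\rho/2$,

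$$
\Big|\sum_{|d|\le N}\hat q_g(d)w^{N+d}-\frac{g(w)}2\Big|
\le\sum_{s\ge0}\min\Big\{\frac sN,1\Big\}|w|^s+\sum_{s>N}|w|^s
\le\frac{2}{N(1-|w|)^2}\le\frac8{N\rho^2}\le\frac1{25}.
$$

By Lemma 3.2, $|\widetilde{u'}^{\,*}Du'|\ge1/3-2/25>1/4$. Expanding $x=u'-u$ and using (13), we get $|\tilde x^*Dx|\ge1/4-2\varepsilon\lambda$. By (10), one of the two products, say $h^\circ\in\{h',h''\}$, satisfies

$$x^*Y(h^\circ)x\ge1/8-\varepsilon\lambda.$$

*The gain.* By (c), (9) and Lemma 3.2, $\|Y(h^\circ)-Y(h)\|_F\le2\Lambda\rho\lambda$. Using (13) and then (12),

$$
\begin{aligned}
u'^*Y(h^\circ)u'&=x^*Y(h^\circ)x+2\operatorname{Re}\big(u^*Y(h^\circ)u'\big)-u^*Y(h^\circ)u\\
&\ge\tfrac18-2\varepsilon\lambda+2\operatorname{Re}\big(u^*Y(h)u'\big)-u^*Y(h)u\\
&=\tfrac18+\Phi(w)\ \ge\ \tfrac{j+1}{10}.
\end{aligned}
$$

This is (11) at level $j+1$. The case $j=J$ proves the proposition. □

### 3.2 A lower bound for every initial point

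**Theorem 3.3.** (Slow convergence) *Let $C=5200$, $\gamma>1$, $N\ge4e^{2C\gamma}$ and $K=e^{-C\gamma}\sqrt N$. For every $X_0,S_0\succeq O$, there is $q\in\mathcal B_N$ such that the iteration* (3) *for $p=\gamma+q$ has the following properties.*

(i) *For $2\le k\le K$, we have $\|\sigma S_k\|_\infty\ge\gamma k$ and $\operatorname{tr}S_k\ge e^{-C\gamma}k$. In particular, $\tau>K$.*

(ii) *If $X_0$ is a multiple of $I$ and $S_0=O$, then every convex combination $X$ of the iterates $X_k$, $2\le k\le K$, satisfies $\|\sigma X-p\|_\infty\ge5\gamma$ and $\mathrm{p\_inf}(X)\ge e^{-C\gamma}$.*

*Proof.* Regard the iterates as functions of $q$, and put

$$Q=\tfrac12(X_1+Z_2),\qquad Y=\tfrac12(X_1+X_2+S_2).$$

By (3) and (5), $\sigma Q=\gamma+q-\sigma S_0/2$, so (a) holds. Since $Y+Q=X_1+X_2$ and $Y-Q=S_2$, (b) holds. We have $\Delta Z_1=T(\Delta q)$, so (6) gives (c) with $\Lambda=2\ge(1+2\sqrt2)/2$.

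Take $L=200^4$, $J=\lceil80\gamma\rceil$ and $m=L^J$. Then $m\le e^{1717\gamma}$, so $16m^3\le e^{C\gamma}$ and $N\ge200m^2$. Proposition 3.1 gives $q$ and $w$ with $1-|w|^2=1/m$ and

$$U(Y)\ge8\gamma,\qquad\text{where } U(X):=\psi(w)^*X\psi(w).$$

We fix this $q$ and show that $U(X_i)$ stays large.

By (5), $Y=X_2+PS_1-PS_0/2$. Summing the second identity in (5) and dropping the positive semidefinite terms $S_3,\dots,S_i$, we obtain

$$X_i\succeq Y-P\Big(S_{i-1}+\sum_{j=2}^{i-1}S_j-\frac{S_0}2\Big)\qquad(i\ge2).\tag{14}$$

If $S\succeq O$, every diagonal of $S$ has a sum of modulus at most $\operatorname{tr}S$. Since $(n-d)(d+1)\ge n$ for $0\le d\le N$, it follows that $|(PS)_{jl}|\le(j+l+1)\operatorname{tr}S/n$. Hence

$$|U(PS)|\le\frac{\operatorname{tr}S}n\sum_{s\ge0}(s+1)^2|w|^s\le\frac{2\operatorname{tr}S}{n(1-|w|)^3}\le\eta\operatorname{tr}S,\qquad\eta:=\frac{16m^3}{n}.$$

The parenthesis in (14) has $i$ terms. Consequently,

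$$U(X_i)\ge8\gamma-\eta\,i\max_{0\le j<i}\operatorname{tr}S_j.\tag{15}$$

Note that $\eta K^2\le\eta K\sqrt n\le1$.

(i) Let $2\le k\le K$ and $f=\sigma S_k/k\ge0$, so that $\|f\|_1=\operatorname{tr}S_k/k$. By (5), $\operatorname{tr}S_{j-1}\le\operatorname{tr}S_j+\gamma$. Thus $\operatorname{tr}S_j\le k(\gamma+\|f\|_1)$ for $0\le j\le k$, and (15) gives

$$U(X_i)\ge7\gamma-\|f\|_1\qquad(2\le i\le k).$$

Every $U(X_i)$ is nonnegative, so $U(X_k^{\rm av})\ge(7\gamma-\|f\|_1)/2$.

On the other hand, (7) gives $\sigma X_k^{\rm av}\le2\gamma+f$. By (8), $U(X_k^{\rm av})\le2\gamma+\int\mathcal P_wf$. Combining the two bounds,

$$3\gamma\le\|f\|_1+2\int\mathcal P_wf.$$

The right-hand side is at most $3\|f\|_\infty$, and also at most $9m\|f\|_1$. This proves both inequalities in (i). Since $S_{\lfloor K\rfloor}\ne O$, Lemma 2.2 gives $\tau>K$.

(ii) By Lemma 2.3, $\operatorname{tr}S_j\le\sqrt n$ for all $j$. Hence (15) gives $U(X_i)\ge7\gamma$ for $2\le i\le K$, and so $U(X)\ge7\gamma$. By (8),

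$$\int\mathcal P_w(\sigma X-p)\ge5\gamma.$$

It follows that $\|\sigma X-p\|_\infty\ge5\gamma$ and $\|\sigma X-p\|_2\ge5\gamma/(4m)$. Since $1+\|p\|_2\le3\gamma$, (4) completes the proof. □

Part (ii) covers the initial point used in the experiments of [9]. For fixed $\gamma$, it gives a lower bound of order $\sqrt N$ at a tolerance independent of $N$. The slow convergence is therefore not caused by asking for an exact solution.

### 3.3 Repeated application with warm starts

We now allow the shift to change and the dual slack to be reset during the computation. Fix $X_0,S_0\succeq O$, real numbers $\gamma_k$, and $\theta_k\in[0,1]$, all independent of $q$. Consider

$$Z_{k+1}=T(\gamma_k+q)+P^\perp X_k-\theta_kPS_k,\qquad X_{k+1}=Z_{k+1}^+,\qquad S_{k+1}=Z_{k+1}^-.\tag{16}$$

The choice $\theta_k=0$ restarts the method from $X_k$. The shifts $\gamma_k$ need not be positive or monotone.

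**Theorem 3.4.** (Prescribed shifts) *Let $\gamma>1$ and $K\ge1$. If* (16) *gives $\|\sigma X_K-(\gamma+q)\|_\infty\le1/50$ for every $q\in\mathcal B_N$, then*

$$K\ge\frac1{100}\Big(\frac N{200}\Big)^{1/(176\gamma)}.$$

*Proof.* The proof of (6) applies to (16), so $\|\Delta X_K\|_F\le K\|T(\Delta q)\|_F$. Thus $Q=Y=X_K$ satisfies (a)–(c) with $\Lambda=K$.

Let $J=\lceil21\gamma\rceil\le22\gamma$. By (8), for all $q$ and $w$,

$$\psi(w)^*X_K\psi(w)\le\gamma+1+1/50<J/10.$$

Proposition 3.1 therefore forces $N<200(100K)^{8J}\le200(100K)^{176\gamma}$. □

The scheme suggested in [9, Section 6] solves the problems for a decreasing list of shifts, starting each from the previous solution. Suppose that the list is fixed in advance and ends at $\gamma>1$, and that every stage is run to exact termination. Suppose also that the total number of iterations is at most $K$ for every $q\in\mathcal B_N$.

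Then there are at most $K$ stages. By Lemma 2.2(i), each can be extended to exactly $K$ iterations without changing its output. Theorem 3.4, applied to at most $K^2$ iterations, gives

$$K\ge\frac1{10}\Big(\frac N{200}\Big)^{1/(352\gamma)}.$$

For fixed $\gamma$, no such list achieves an iteration count polylogarithmic in $N$.

## 4 Sharpness for the averaged iterates

For $X_0$ a multiple of $I$ and $S_0=O$, Lemma 2.3 gives $\|\sigma X_k^{\rm av}-p\|_2\le\sqrt n/k$. We show that a suitable initial point improves this bound exponentially in $\gamma$. The proof uses a dyadic decomposition, as in Peller's estimates for operator Lipschitz functions; see [1]. The logarithmic loss in Proposition 3.1 is reminiscent of the gap between Lipschitz and operator Lipschitz functions studied there.

**Theorem 4.1.** *There are absolute constants $c\in(0,1)$ and $C_1>0$ with the following property. For all $N\ge2$ and $\gamma>1$, there is $X_0\succeq O$ such that, with $S_0=O$,*

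$$\|\sigma X_k^{\rm av}-(\gamma+q)\|_2\le\frac{C_1\big(1+e^{-c\gamma}\sqrt N\big)}{k}\qquad\text{for all } q\in\mathcal B_N,\ k\ge1.$$

*Proof.* Fix a smooth real function $\chi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Put $\chi_1(x)=(\chi(x)-\chi(2x))/x$, which is also smooth.

Let $\varphi\in\{\chi,\chi_1\}$, and write $\varphi(x)=\int_{\mathbb R}\check\varphi(\xi)e^{\mathrm i\xi x}d\xi$. For $4M\le n$ and $|d|\le N$,

$$\varphi\Big(\frac{n-|d|}M\Big)=\varphi\Big(\frac{n-d}M\Big)+\varphi\Big(\frac{n+d}M\Big).$$

Each multiplier on the right acts as an integral of translations, with weights of total mass $\|\check\varphi\|_{L^1(\mathbb R)}$. Hence there is an absolute constant $A\ge1$ with

$$\Big\|\sum_d\varphi\Big(\frac{n-|d|}M\Big)\hat q(d)e^{\mathrm idt}\Big\|_\infty\le A\qquad(q\in\mathcal B_N).\tag{17}$$

Let $J\ge0$ be the largest integer with $2^{J+2}\le n$ and $4A(J+1)+A+1\le\gamma$. If there is none, then $n<4$ or $\gamma<5A+1$, and Lemma 2.3 with $X_0=O$ proves the claim.

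Otherwise put $M=2^J$. Let $E_j$ be the diagonal projection onto the first $2^{j+1}$ and the last $2^{j+1}$ coordinates, and take

$$X_0=A\sum_{j=0}^J2^{-j}E_j,\qquad\sigma X_0=4A(J+1).$$

Split $q=q_1+q_2$, where $\hat q_1(d)=\chi((n-|d|)/M)\hat q(d)$.

*The high frequencies.* Let $H_j$ be the Toeplitz matrix with the entry $2^{-j}\chi_1((n-|d|)/2^j)\hat q(d)$ on diagonal $d$. A telescoping sum gives $T(q_1)=\sum_{j=0}^JH_j$. The operator norm of a Toeplitz matrix is at most the supremum of its symbol, so $\|H_j\|\le A2^{-j}$ by (17). Also $H_j=E_jH_jE_j$. Therefore $X_0+T(q_1)\succeq O$.

*The low frequencies.* The polynomial $q_2$ has degree at most $N-M$, and $|q_2|\le A+1$ by (17). Write $A+1+q_2=|g(e^{\mathrm it})|^2$ with $\deg g\le N-M$. For $0\le s<M$, define $g_s\in\mathbb C^n$ by $g_s^*\psi(z)=z^sg(z)$, and put $G=M^{-1}\sum_sg_sg_s^*$.

Then $G\succeq O$ is a Gram matrix of $A+1+q_2$. The numbers $g_s^*g_{s'}$ are Fourier coefficients of $|g|^2$, so Parseval's identity gives

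$$\|G\|_F^2=M^{-2}\sum_{s,s'}|g_s^*g_{s'}|^2\le(2A+2)^2/M.$$

As in Section 2.2, we may assume that $G\in\mathbb H$.

Now let $n\beta=\gamma-4A(J+1)-A-1\ge0$. The matrix $X^\star=X_0+T(q_1)+G+\beta I$ is a positive semidefinite Gram matrix of $\gamma+q$, and

$$R=\|P^\perp(X_0-X^\star)\|_F=\|P^\perp G\|_F\le(2A+2)2^{-J/2}.$$

By the maximality of $J$, either $2^J>n/8$ or $J>(\gamma-A-1)/(4A)-2$. In both cases Lemma 2.3 gives the claim with $c=(\log2)/(8A)$. □

Define the best worst-case constant in the $O(1/k)$ bound by

$$\Gamma(N,\gamma)=\inf_{X_0\succeq O}\ \sup_{q\in\mathcal B_N}\ \sup_{k\ge1}\ k\,\|\sigma X_k^{\rm av}-(\gamma+q)\|_2\qquad(S_0=O).$$

**Corollary 4.2.** (Trade-off between the shift and the rate) *If $\gamma>1$ and $N\ge4e^{2C\gamma}$, then*

$$\tfrac12e^{-2C\gamma}\sqrt N\le\Gamma(N,\gamma)\le2C_1e^{-c\gamma}\sqrt N.$$

*Proof.* The upper bound follows from Theorem 4.1, since $e^{-c\gamma}\sqrt N\ge1$. For the lower bound, take $k=\lfloor K\rfloor\ge K/2$ in Theorem 3.3(i). By (7),

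$$k\|\sigma X_k^{\rm av}-p\|_2\ge\operatorname{tr}S_k\ge e^{-C\gamma}K/2.\qquad\square$$

## 5 An illustrative example

The constant in Theorem 3.3 is very large. For a small shift, the same delay appears with explicit moderate constants on

$$p(t)=\gamma+\cos Nt.$$

The strictly feasible region has size $\gamma-1$ in the sense of [9]. The two-iteration condition $T(p)\succeq O$ of [9, Corollary 4.4] holds only for $\gamma\ge n/2$.

**Theorem 5.1.** *Let $X_0$ be a multiple of $I$ and $S_0=O$. Fix $\gamma>1$ and let $N\to\infty$; the implied constants may depend on $\gamma$.*

(i) *If $\gamma>5/4$, then $\tau=O(1)$.*

(ii) *If $9/8<\gamma<5/4$, then $\tau=\pi\sqrt{N/2}+O(1)$.*

(iii) *If $1<\gamma<5/4$, then $\tau\ge\dfrac{\sqrt{N/2}}{4(\gamma-1)}$ for all large $N$.*

*Proof.* Let $e_\pm=(e_0\pm e_N)/\sqrt2$, where $e_j$ are the unit vectors. Let $E$ be the projection onto the coordinates $1,\dots,N-1$, and write

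$$[a,b,d]=a\,e_+e_+^*+b\,e_-e_-^*+\frac d{n-2}E.$$

Positive and negative parts of these matrices are taken coordinatewise. The Gram matrices of $p$ among them are $G(x)=[x+1,\,x,\,\gamma-1-2x]$. Moreover,

$$P^\perp[a,b,d]=\ell\cdot[1,1,-2],\qquad\ell=\ell([a,b,d])=\frac{a+b}2-\frac{a+b+d}n.$$

We have $Z_1=T(p)=G(x_1)$ with $x_1=\gamma/n-1/2$. Put $x_k=x_1+\ell(Z_k)$. Since $Z_{k+1}=T(p)+P^\perp(Z_k+2S_k)-S_k$, the iteration is

$$x_{k+1}=x_k+\ell(S_k),\qquad Z_{k+1}=G\big(x_k+2\ell(S_k)\big)-S_k.\tag{18}$$

In coordinates, (18) is locally Lipschitz in the state and in $1/n$. Any fixed number of steps therefore agrees, up to $O(1/n)$, with the recursion in which $1/n$ is replaced by $0$. With $\nu=\max\{3/2-\gamma,0\}$, that recursion gives the following values.

| $k$ | $x_k$ | $Z_k$ | $S_k$ |
|---|---|---|---|
| 1 | $-1/2$ | $[1/2,\,-1/2,\,\gamma]$ | $[0,\,1/2,\,0]$ |
| 2 | $-1/4$ | $[1,\,-1/2,\,\gamma-1]$ | $[0,\,1/2,\,0]$ |
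| 3 | $0$ | $[5/4,\,-1/4,\,\gamma-3/2]$ | $[0,\,1/4,\,\nu]$ |
| 4 | $1/8$ | $[5/4,\,0,\,\gamma-3/2-\nu]$ | $[0,\,0,\,2\nu]$ |
| 5 | $1/8$ | $[9/8,\,1/8,\,\gamma-5/4-2\nu]$ | $[0,\,0,\,\max\{2\nu+5/4-\gamma,0\}]$ |

(i) In the limiting recursion, $x_k$ stays at $1/8$. The last coordinate of $S_k$ decreases by $\gamma-5/4$ per step until it vanishes. From the next step on, $Z_k=G(1/8)\succ O$. Hence, for large $N$, two consecutive matrices $S_k$ vanish at a bounded index, and Lemma 2.2(ii) applies.

Now let $\gamma<5/4$. For large $N$, we have $S_5=[0,0,s_5]$ with $s_5=17/4-3\gamma+O(1/n)>0$. Put $\xi_k=x_k-(\gamma-1)/2$. Whenever $S_k=[0,0,s_k]$, (18) gives $Z_{k+1}=[1+b_k,\,b_k,\,-s_{k+1}]$, where

$$\xi_{k+1}=\xi_k-\frac{s_k}n,\qquad s_{k+1}=2\xi_k+\Big(1-\frac4n\Big)s_k,\qquad b_k=\frac{\gamma-1}2+\xi_k-\frac{2s_k}n.\tag{19}$$

Thus the iterates follow the linear recursion (19) as long as $b_k>0$ and $s_k>0$.

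Let $\omega=\sqrt{2/n}$. In the variables $(\xi_k,\omega s_k/2)$, the matrix of (19) is

$$\begin{pmatrix}1&-\omega\\ \omega&1-2\omega^2\end{pmatrix}.$$

It differs by $O(\omega^2)$ from the rotation through $\omega$. This is the familiar Douglas–Rachford spiral for two lines [3]. With $\alpha=(5-4\gamma)/8$, the solution of (19) therefore satisfies

$$(\xi_k,\ \omega s_k/2)=\alpha(\cos k\omega,\ \sin k\omega)+O(\omega)\qquad(5\le k\le4/\omega).\tag{20}$$

For $k\omega\le1$ we have $\xi_k>0$, so $s_k>0$ by (19). Together with (20), this shows that the first index $k^*$ with $s_{k^*}\le0$ is $\pi/\omega+O(1)$. Also,

$$b_k=(\gamma-1)/2+\alpha\cos k\omega+O(\omega).$$

(ii) If $\gamma>9/8$, then $\alpha<(\gamma-1)/2$, so $b_k>0$ throughout. Hence $S_{k^*-1}\ne O$ and $S_{k^*}=O$. Since $x_{k^*}=(\gamma-1)/2-\alpha+O(\omega)$, we have $Z_{k^*+1}=G(x_{k^*})\succ O$. Lemma 2.2 gives $k^*\le\tau\le k^*+2$.

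(iii) For every $\gamma\in(1,5/4)$, $b_k$ is positive up to $k=\lfloor\pi/(2\omega)\rfloor$. At this index, $\sigma S_k$ is the constant $s_k=2\alpha/\omega+O(1)$. Lemma 2.2(iii) at $t=\pi/N$ gives

$$\tau\ge k+\frac{s_k}{\gamma-1}=\Big(\frac\pi2-1+\frac1{4(\gamma-1)}\Big)\sqrt{N/2}+O(1).$$

Since $\pi/2>1$, the claim follows. □

## 6 Concluding remarks

A large strictly feasible region does not ensure fast convergence of the ADAL method when the degree is large. For every fixed shift and every initial point, some nearly constant polynomial requires $\Omega(\sqrt N)$ iterations. For the averaged residual, with the best initial point, the gain from the shift is exponential and no larger, in the range $N\ge4e^{2C\gamma}$. Prescribed warm starts cannot remove the polynomial dependence on $N$.

Several questions remain open. We have not shown that $O(\sqrt N)$ iterations suffice for exact termination on all of $\gamma+\mathcal B_N$. We have made no attempt to optimize $C$, and the exponents in Corollary 4.2 agree only up to a constant factor. We also do not know whether the bound $N^{\Omega(1/\gamma)}$ for prescribed shifts can be raised to order $\sqrt N$. Finally, the lower bounds do not cover a varying penalty parameter, a non-orthogonal change of basis, or initial points and shifts computed from the polynomial. These are the natural places to look for a faster method.

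## Appendix A: Proof for Lemma 3.2

*Proof.* Recall that $L\ge10^8$. Write $w=r_{j+1}\zeta$, $\delta=|1-\bar w_jw|$ and $\lambda=\lambda(w)=\log(3\delta/\rho)$. Since

$$\delta\ge1-r_j\ge\rho_j/2=L\rho/2,$$

we have $\lambda\ge\log L\ge2$. We also have $|\zeta-\zeta_j|\le\delta+(1-r_jr_{j+1})\le2\delta$.

*The distance estimate.* In passing from $h$ to $h'$ or $h''$, only the factors with $i>j$ change. In such a factor, the zero $a=r_i\zeta_j$ moves to $a'=r_i\zeta e^{\mathrm i\theta}$ with $\theta\in\{0,\rho\}$. Hence

$$|1-\bar aa'|\le\rho_i+|\zeta-\zeta_j|+\rho\le2\rho+2\delta\le3\delta.$$

From the identity

$$\phi_a(z)=\frac1{r_i}\Big(1-\frac{\rho_i}{1-\bar az}\Big),$$

we obtain

$$\|\phi_a-\phi_{a'}\|_{\mathbb D}^2\le\frac{\rho_i^2}{r_i^2}\sum_{s\ge1}\frac{|a^s-a'^s|^2}{s}=\frac{2\rho_i^2}{r_i^2}\log\frac{|1-\bar aa'|}{\rho_i}.$$

Put $\nu=i-j\ge1$, so that $\rho_i=\rho L^{1-\nu}$. The logarithm is at most $\lambda+(\nu-1)\log L\le\nu\lambda$, and $\sqrt{2\nu\lambda}\le\nu\lambda$.

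All factors have modulus at most one on the disc. Changing them one at a time therefore bounds both $\|h'-h\|_{\mathbb D}$ and $\|h''-h\|_{\mathbb D}$ by

$$\frac{\rho\lambda}{r_1}\sum_{\nu\ge1}\nu L^{1-\nu}=\frac{\rho\lambda}{r_1(1-1/L)^2}\le2\rho\lambda.$$

*The values at $w$.* The product $h'$ contains the factor $\phi_w$, so $h'(w)=0$. For $h''$, we use

$$1-|\phi_a(w)|^2=\frac{(1-|a|^2)(1-|w|^2)}{|1-\bar aw|^2}.$$

For $a=we^{\mathrm i\rho}$, we have $|1-\bar aw|^2=\rho^2+\kappa^2$, where $\kappa=r_{j+1}|1-e^{\mathrm i\rho}|\ge0.99\rho$. Hence

$$|\phi_a(w)|^2=\frac{\kappa^2}{\rho^2+\kappa^2}\ge0.49.$$

Every other zero $a$ has modulus $r_i$ with $i\ne j+1$. For it, $|1-\bar aw|\ge\max\{\rho_i,\rho\}/2$, so $1-|\phi_a(w)|^2\le4L^{-|i-j-1|}$. These bounds sum to at most $8/(L-1)$. Consequently,

$$|h''(w)|^2\ge0.49\Big(1-\frac8{L-1}\Big)>\frac49.\qquad\square$$
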